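\documentclass[conference,letterpaper,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{A Short Analysis of Parallel Chung--Lu\\
Network Generation from Sorted Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Chung--Lu (CL) model turns a sequence of weights into a random network
whose expected degrees are close to those weights. Alam and Khan gave a
distributed-memory generator for it, with a time bound of
$O(\frac{m+n}{P}+P)$ with high probability and $O(n)$ space per processor,
for $n$ nodes, $m$ expected edges and $P$ processors. We give a short,
self-contained proof of this bound in their setting: the weights are sorted
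and stored at every processor, and no squared weight exceeds the sum of the
weights. The proof rests on one exponential moment estimate for edge
skipping. It shows that dealing out the nodes in round-robin order attains
the bound, so no load-balancing algorithm is needed. It also gives the bound
for their uniform cost partition under their accounting, which charges for
nodes and generated edges. If rejected candidate edges are charged too, that
partition can exceed the bound by an unbounded factor; a different cost
function restores it.
\end{abstract}

\section{Introduction}

Large social, biological and technological networks have very uneven
degrees, and random networks with similar degrees are a standard baseline for
studying them. The Chung--Lu (CL) model \cite{CL} supplies such networks
while keeping the edges independent. Tossing a coin for every pair of nodes
takes quadratic time. Batagelj and Brandes \cite{BB} avoided this for
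Erd\H{o}s--R\'enyi graphs by jumping over absent edges, and Miller and
Hagberg \cite{MH} added a rejection step to generate CL networks from sorted
weights in $O(m+n)$ expected time.

For networks too large for one machine, Alam and Khan \cite{AK} distributed
the Miller--Hagberg procedure over $P$ processors. Their main theorem
\cite[Theorem~3]{AK} is a time bound of $O(\frac{m+n}{P}+P)$ with high
probability. They build a uniform cost partition (UCP) of the nodes by two
parallel prefix sums, a recursive search for boundaries and an exchange of
boundary messages. They then apply a Chernoff bound to the number of edges at
each processor, assuming that every processor expects many edges, and rely on
\cite{MH} for the sequential procedure. Later approaches change the
generator. Alam et al.\ \cite{AKVM} group nodes of equal weight, and their
bounds depend on the number of distinct weights. Penschuck et al.\
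\cite[Sections~3.4 and~6.1]{Survey} outline sampling with rejection inside
groups of similar probability. D'Angelo and Michielan \cite{DM} give a simple
sequential generator that needs no sorting, for the related Norros--Reittu
distribution.

In this paper we keep the generator and shorten the analysis. As in
\cite{AK}, we assume that the weights are sorted and known to all processors,
and that no squared weight exceeds their sum. The main observation is that
each jump of the Miller--Hagberg procedure either doubles the current node
label, which cannot happen often, or is witnessed by one of a fixed family of
independent coins. This bounds an exponential moment of the work at each
node, and Markov's inequality does the rest. We use no result from \cite{AK}
or \cite{MH} and assume no lower bound on the number of edges. The shortest
route to the time bound is round-robin partitioning: it needs only
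Lemma~\ref{lem:task} and Theorems~\ref{thm:load} and~\ref{thm:rrp}, and it
counts every operation.

The same argument covers UCP (Theorem~\ref{thm:main}), whose boundaries we
find by a plain scan. Here the accounting matters. Alam and Khan charge one
unit for each node and each generated edge, and we prove their bound for
their partition in that accounting. Rejected candidates also take time,
however. When they are counted, the bound is false for that partition on some
inputs (Proposition~\ref{prop:lower}). It holds on all inputs once the cost
function is replaced by the one in Lemma~\ref{lem:task}.

Several ingredients are borrowed. Comparing a sorted sequence with itself at
half the index is Cauchy's condensation argument, which Bringmann and
Panagiotou \cite{BP} build into their sampler for sorted probabilities; we
use it only in the analysis. The round-robin inequality is essentially
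\cite[Lemma~6]{AK}, where no time bound is derived from it. Sending all block
totals to all processors is a standard device; see, e.g., \cite{HS}.

Section~\ref{sec:prelim} fixes the machine model. Section~\ref{sec:seq}
treats the sequential procedure, Section~\ref{sec:par} treats the parallel
algorithm, and Section~\ref{sec:concl} concludes. The Appendix contains the
counterexample, on which nothing else depends.

\section{Preliminaries and Notations}
\label{sec:prelim}

The node set is $V=\{1,\dots,n\}$. For numbers $(a_u)_{u\in V}$ and
$U\subseteq V$, we write $a(U)=\sum_{u\in U}a_u$.

Processors $0,\dots,P-1$ have private memories and independent randomness.
Each holds the input at the start, and the output is not counted as working
space. Arithmetic on reals, logarithms, rounding, drawing a uniform number
from $(0,1)$ and sending one number each take constant time. In an
\emph{all-gather}, every processor contributes one number and learns all $P$
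of them. Passing the numbers around a ring does this in $O(P)$ time. We take
$P\le n$. This loses nothing, since for $P>n$ we may use only $n$ processors,
and our time bound is then $O(n)\subseteq O(P)$.

For $0<p\le1$, let $\mathrm{Geo}(p)$ be the position of the first success in
independent trials with success probability $p$. It equals $1$ if $p=1$.
Otherwise it is sampled in constant time as
$1+\lfloor\ln r/\ln(1-p)\rfloor$, with $r$ uniform in $(0,1)$.

\section{Chung--Lu Model and the Sequential Algorithm}
\label{sec:seq}

Throughout, the input is a sequence $w_1\ge\dots\ge w_n\ge0$ whose sum $S>0$
satisfies $w_1^2\le S$. Put $p_{u,v}=w_uw_v/S\in[0,1]$ for all $u,v\in V$,
including $u=v$. The CL network contains each pair $\{u,v\}$ with $u<v$
independently with probability $p_{u,v}$. Its expected number of edges is
$m=\sum_{u<v}p_{u,v}$. Note that
\begin{equation}\label{eq:S}
\sum_{v}p_{u,v}=w_u,\qquad S=\sum_{u,v}p_{u,v}\le 2m+n .
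\end{equation}

Algorithm~\ref{alg:seq} is the procedure of \cite{MH}, applied as in
\cite{AK} to a set $U$ of source nodes. The iteration of the outer loop for
node $u$ is \emph{task} $T_u$. The nodes $v$ that reach
Line~\ref{line:accept} are its \emph{candidates}. Let $N_u$ be one plus the
number of candidates, so that $T_u$ takes $O(N_u)$ time. Task $T_n$ is empty,
and $N_n=1$.

\begin{algorithm}[t]
\caption{Edge skipping \cite{MH}}
\label{alg:seq}
\begin{algorithmic}[1]
\Procedure{Create--Edges}{$w,S,U$}
  \ForAll{$u\in U$ with $u<n$}
    \State $v\gets u$;\quad $p\gets p_{u,u+1}$
    \While{$p>0$}
      \State $v\gets v+\mathrm{Geo}(p)$
      \State \textbf{if} $v>n$ \textbf{then} leave the while loop
      \State output $\{u,v\}$ with probability $p_{u,v}/p$
             \label{line:accept}
      \State $p\gets p_{u,v}$
    \EndWhile
  \EndFor
\EndProcedure
\end{algorithmic}
\end{algorithm}

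\begin{lemma}\label{lem:task}
Task $T_u$ outputs the pairs $\{u,v\}$, $v>u$, independently with
probabilities $p_{u,v}$. Moreover,
\[
\Ex\,2^{N_u}\le e^{b_u},\quad\text{where } b_u=1+\ln(n/u)+2w_u .
\]
\end{lemma}

\begin{proof}
The case $u=n$ is trivial. For $u<n$, take independent uniform numbers
$r_{u+1},\dots,r_n$ in $(0,1)$ and consider the following scan. Start with
$p=p_{u,u+1}$ and visit $v=u+1,\dots,n$ in order. Call $v$ a candidate if
$r_v<p$. At a candidate, output $\{u,v\}$ if $r_v<p_{u,v}$, and in either
case set $p\gets p_{u,v}$.

Since the weights are sorted, $p\ge p_{u,v}$ when $v$ is visited. Given the
past, the distance to the next candidate is $\mathrm{Geo}(p)$, cut off at
node $n$. Given also its position $v$, the number $r_v$ is uniform in
$(0,p)$, so the pair is output with probability $p_{u,v}/p$. Thus the
candidates and output of the scan have the same joint distribution as those
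of $T_u$. The scan outputs $\{u,v\}$ exactly when $r_v<p_{u,v}$, which proves
the first claim.

Let $v$ be a candidate, and let $v'$ be the previous candidate, or $u$ if
there is none. In both cases $r_v<p_{u,v'}$. At most $\log_2(n/u)$ candidates
have $v>2v'$, since the labels increase from $u$ and never exceed $n$. Every
other candidate has $v'\ge\lceil v/2\rceil$, and so is counted by
\[
X=\bigl|\{v>u:\ r_v<p_{u,\lceil v/2\rceil}\}\bigr| .
\]
Hence $2^{N_u}\le(2n/u)\,2^X$. Now $X$ is a sum of independent indicators,
and $\lceil v/2\rceil$ takes each value at most twice. By \eqref{eq:S},
\[
\Ex\,2^X=\prod_{v>u}\bigl(1+p_{u,\lceil v/2\rceil}\bigr)
\le\exp\Bigl(2\sum_{j}p_{u,j}\Bigr)=e^{2w_u}.
\]
Therefore $\Ex\,2^{N_u}\le(2n/u)\,e^{2w_u}\le e^{b_u}$.
\end{proof}

\section{Parallel Algorithm for the CL Model}
\label{sec:par}

Following \cite{AK}, processor $i$ computes $S$, determines its part $V_i$ of
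a deterministic partition of $V$, and runs
\textsc{Create--Edges}$(w,S,V_i)$. The tasks are independent, so by
Lemma~\ref{lem:task} the combined output has exactly the CL distribution,
whatever the partition.

To compute $S$, cut $V$ into $P$ \emph{blocks} of at most $\lceil n/P\rceil$
consecutive nodes. Processor $i$ adds up the weights in block $i$, and the
totals are all-gathered. This takes $O(\frac nP+P)$ time.

The target time is
\begin{equation}\label{eq:tau}
\tau=\frac{m+n}{P}+P\ \ge\ 2\sqrt{m+n}.
\end{equation}
The costs $b_u$ are non-increasing in $u$. From
$\sum_u\ln(n/u)=\ln(n^n/n!)\le n$, $w_1\le\sqrt S$, \eqref{eq:S} and
\eqref{eq:tau}, we get
\begin{equation}\label{eq:b}
\begin{aligned}
b(V)&\le 2n+2S\le4(m+n),\\
b_1&\le2\sqrt n+2\sqrt S\le5\sqrt{m+n}\le3\tau .
\end{aligned}
\end{equation}
So even the most expensive task fits within the target, and a rough partition
is enough. Call a partition \emph{balanced} for costs $(a_u)$ if
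\[
a(V_i)\le a(V)/P+\max_u a_u\quad\text{for all } i .
\]

The \emph{node--edge accounting} of \cite{AK} charges task $T_u$ only $M_u$,
defined as one plus the number of edges it outputs. The corresponding cost is
\begin{equation}\label{eq:c}
c_u=\Ex M_u=1+\frac{w_u}{S}\,(S-w_1-\dots-w_u)\le b_u ,
\end{equation}
and $\Ex\,2^{M_u}=2\prod_{v>u}(1+p_{u,v})\le e^{c_u}$. We can therefore treat
both accountings at once.

\subsection{Consecutive Partitioning (CP)}

For positive costs $(a_u)$, let $C_u=a_1+\dots+a_u$ and $\bar Z=a(V)/P$. The
\emph{uniform cost partition} of \cite{AK} has parts
$V_i=\{u: n_i\le u<n_{i+1}\}$, where $n_P=n+1$ and
\[
n_i=\min\{u\in V: C_u\ge i\bar Z\}\qquad(0\le i<P).
\]

\begin{theorem}\label{thm:ucp}
For $a=b$ or $a=c$, the uniform cost partition is balanced for $a$, and the
processors can find their parts in $O(\frac nP+P)$ time.
\end{theorem}

\begin{proof}
Every $u\in V_i$ has $i\bar Z\le C_u\le(i+1)\bar Z$. So the nodes of $V_i$
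after the first cost at most $\bar Z$ in total, which gives balance.

Every processor already knows the total weight of each block. It can
therefore list the costs in any one block in $O(\frac nP+P)$ time, using a
running sum in \eqref{eq:c} if $a=c$. Processor $i$ adds up the costs in
block $i$, and the totals are all-gathered. It then scans the $P$ totals to
find the block containing $n_i$, and scans that block to find $n_i$. It finds
$n_{i+1}$ in the same way.
\end{proof}

The next theorem applies to any balanced partition, consecutive or not.

\begin{theorem}\label{thm:load}
Let $(Y,a)$ be $(N,b)$ or $(M,c)$, and fix a partition balanced for $a$. With
probability at least $1-4^{-\sqrt{m+n}}$, we have $Y(V_i)\le13\tau$ for all
$i$.
\end{theorem}

\begin{proof}
Balance, $a_u\le b_u$ and \eqref{eq:b} give $a(V_i)\le7\tau$. The tasks are
independent, so $\Ex\,2^{Y(V_i)}\le e^{7\tau}\le2^{11\tau}$. By Markov's
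inequality, $\Pr\{Y(V_i)>13\tau\}\le2^{-2\tau}$. Summing over the
$P\le2^\tau$ processors, the failure probability is at most
$2^{-\tau}\le4^{-\sqrt{m+n}}$.
\end{proof}

\begin{theorem}\label{thm:main}
Let the weights be sorted, stored at every processor, and satisfy
$w_1^2\le S$. The parallel algorithm with the UCP scheme generates a CL
network using $O(n)$ space per processor. With probability at least
$1-4^{-\sqrt{m+n}}$, it takes $O(\frac{m+n}{P}+P)$ time in each of these
cases:
\begin{itemize}
\item[(i)] the partition uses the costs $c_u$ of \cite{AK}, and tasks are
charged by the node--edge accounting;
\item[(ii)] the partition uses the costs $b_u$, and every operation is
counted.
\end{itemize}
\end{theorem}

\begin{proof}
Finding $S$ and the partition takes $O(\tau)$ time by Theorem~\ref{thm:ucp}.
Processor $i$ is then charged $M(V_i)$ in case (i) and $O(N(V_i))$ in case
(ii), and Theorem~\ref{thm:load} applies. A processor stores the weights and
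$O(P)$ further numbers.
\end{proof}

\subsection{Round-Robin Partitioning (RRP)}

The round-robin scheme, also considered in \cite{AK}, takes
$V_i=\{u\in V:u\equiv i \pmod P\}$. It computes no costs and no boundaries.

\begin{theorem}\label{thm:rrp}
Let the weights be sorted, stored at every processor, and satisfy
$w_1^2\le S$. The parallel algorithm with the RRP scheme generates a CL
network using $O(n)$ space per processor. With probability at least
$1-4^{-\sqrt{m+n}}$, it takes $O(\frac{m+n}{P}+P)$ time, with every operation
counted.
\end{theorem}

\begin{proof}
The first node of $V_i$ costs at most $b_1$. For any later $u\in V_i$, the
cost $b_u$ is at most the average of $b_{u-P},\dots,b_{u-1}$, and these
windows are disjoint. Hence $b(V_i)\le b_1+b(V)/P$, and
Theorem~\ref{thm:load} applies. The only other step is computing $S$, which
takes $O(\tau)$ time and $O(P)$ extra space.
\end{proof}

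In both theorems the time bound also holds with high probability when $m$ is
replaced by the number $|E|$ of edges actually generated. Indeed,
$\Ex\,2^{-|E|}=\prod_{u<v}(1-p_{u,v}/2)\le e^{-m/2}$. So
$|E|+n<(m+n)/2$ has probability at most
$2^{(m-n)/2}e^{-m/2}\le(2/e)^{(m+n)/2}$.

\section{Conclusion}
\label{sec:concl}

For sorted weights with $w_1^2\le S$, the $O(\frac{m+n}{P}+P)$ bound comes
from two facts. The work at node $u$, rejections included, is controlled in
exponential moment by $1+\ln(n/u)+2w_u$. These costs sum to $O(m+n)$, and
none exceeds a constant times the target. Any partition that balances them up
to a single task attains the bound, and round robin does so without computing
them.

\section{Appendix}

We show that case (i) of Theorem~\ref{thm:main} cannot be extended to count
every operation. The loss has the same form as the lower bound of \cite{BP}
for sampling from sorted probabilities, but the argument here is direct.

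\begin{proposition}\label{prop:lower}
For infinitely many $P$, there are sorted positive integer weights with
$w_1^2<S$ and $m\ge P^3/2$ that have the following property. Under the
uniform cost partition for the costs $c_u$, with probability tending to $1$
as $P\to\infty$, some processor examines $\Omega(\tau\log P/\log\log P)$
candidates.
\end{proposition}

\begin{proof}
For an integer $k\ge2$, put $h=k^k$, $P=h^2$ and $t=P^2$. Take, in this
order,
\begin{itemize}
\item $t$ nodes of weight $P$;
\item a set $A$ of $t$ nodes of weight $h$;
\item for $j=1,\dots,k$, a set $L_j$ of $tk^{j-1}$ nodes of weight $h/k^j$.
\end{itemize}
Then $S=tP+2th$ lies between $tP$ and $2tP$. Also $w_1^2=t<S$, and
$2m=S-\sum_uw_u^2/S\ge S-w_1\ge P^3$. From \eqref{eq:S}, $m\le S/2$ and
$n\le S$, we get $S/2\le m+n\le3S/2$. So $\bar Z=(m+n)/P$ lies between $t/2$
and $3t$, and $\tau\le4t$.

Each $u\in A$ has $c_u\le1+h\cdot2th/S\le3$, so $c(A)\le6\bar Z$. Such a node
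belongs to part $\lfloor C_u/\bar Z\rfloor$, and hence $A$ meets at most
seven parts. Some processor therefore owns a set $A'\subseteq A$ of at least
$t/7-1\ge t/8$ nodes that omits the last node of $A$.

Fix $u\in A'$ and $j$, and consider the scan in the proof of
Lemma~\ref{lem:task}. All nodes before $L_j$, including $u+1$, have weight at
least $h/k^{j-1}$. So the scan enters $L_j$ with $p\ge q_j$, where
$q_j=P/(k^{j-1}S)$. Since $p$ changes only at candidates, $L_j$ contains a
candidate whenever $r_v<q_j$ for some $v\in L_j$. The latter event has
probability at least
\[
1-e^{-q_j|L_j|}=1-e^{-tP/S}\ge1-e^{-1/2}>\tfrac13 .
\]
These events are independent over all pairs $(u,j)$. The number that occur
has mean $\mu\ge tk/24$ and variance at most $\mu$. By Chebyshev's
inequality, with probability at least $1-4/\mu$ the processor examines at
least $\mu/2\ge k\tau/192$ candidates. Finally, $P=k^{2k}$ gives
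$k=\Theta(\log P/\log\log P)$.
\end{proof}

\end{document}
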